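# When One-Step Confidence Is Enough: Exact Percentile Guarantees in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The percentile criterion asks for a policy and a return that the policy attains with posterior probability $1-\delta$. The Value-at-Risk (VaR) Bellman operator provides such a guarantee, but existing analyses run it at a level of about $\delta/S$, where $S$ is the number of states. We give conditions under which level $\delta$ suffices, with no correction and no error term. For independent Dirichlet posteriors, it suffices if all parameters are at least $\nu>1$ and $\delta\le\delta_0(\nu)$. It also suffices for every $\delta<1/2$ once all parameters are at least $\nu_0(\delta)$. These thresholds, which we do not evaluate numerically, are independent of the size, transition graph, rewards and discount factor of the MDP. Conversely, one parameter at most $1$ on a transition between two distinct uncertain states can break the guarantee at every level. Under either sufficient condition, we characterize all valid reward-independent rectangular ambiguity sets and show that the level-$\delta$ VaR backup is the least conservative valid one. We also show that a number of posterior samples logarithmic in the size of the MDP is enough to compute a certified policy.

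## 1 Introduction

Offline reinforcement learning (RL) computes a policy from a fixed data set, which leaves the transition probabilities uncertain. When failure is costly, the policy should come with a reliable lower bound on its return. The *percentile criterion* [9] makes this precise by asking for a return that is attained with posterior probability at least $1-\delta$.

The criterion is NP-hard in general, so it is usually approximated by dynamic programming. Robust MDPs do this with a credible region for each state and action [3, 13]. Lobo, Cousins, Zick and Petrik [12] showed that credible regions are larger than necessary. They replaced the worst case over a region by a posterior quantile of the one-step return, and they raised the question of which ambiguity sets give the tightest bound.

Their guarantee still requires the backups at all states to be correct simultaneously, which forces a quantile level of about $\delta/S$. The percentile criterion concerns only one number, in which errors at different states can cancel. However, the errors are weighted by an occupancy measure that depends on the same uncertain model. Even with two uncertain states, the return can fail more often than either backup (Example 2.1).

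**Our Contributions.** We address two questions: *a) When does confidence $1-\delta$ in each backup imply confidence $1-\delta$ in the return? b) Which Bellman backup is then the least conservative?*

We prove the implication in a) for every finite discounted MDP, including those with cycles, when the posterior has independent rows and satisfies either of two size-independent conditions (Theorem 3.1). The lower limit $1$ on the Dirichlet parameters is sharp (Theorem 3.2). Under the same conditions, $\lceil\delta^{-1}\ln(SA/\zeta)\rceil$ posterior samples, reused in all iterations, give a certified policy with probability $1-\zeta$ (Theorem 3.4). Finally, under these conditions a reward-independent backup is valid if and only if it never exceeds the level-$\delta$ VaR backup (Theorem 4.1). This answers b), and it relies on the first result having no error term.

### 1.1 Related Work

The closest results are the level $\delta/S$ of Lobo et al. [12] and the level $1-(1-\delta)^{1/S}$ that Song, Wang and Zhou [15] obtain for independent Dirichlet posteriors. Both certify all states at once and allow arbitrary Dirichlet parameters. We certify the return from any given initial distribution, as the percentile criterion requires. Gupta [10] and Petrik and Russel [13] observed that ambiguity sets need not be credible regions. Benyamine et al. [4] characterize the law-invariant risk measures of model uncertainty that admit dynamic programming. Our question is when a dynamic program bounds a static quantile.

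For fixed weights and i.i.d. symmetric log-concave errors, the fact that averaging improves lower quantiles is due to Proschan [14]. Averaging has the opposite effect on infinite-mean Pareto losses [7], and an infinite mean also drives our counterexample. Here the errors are skewed and the weights depend on them. Our proofs use Borell's convex measures [5] and the generator form of Stein's method [2].

General scenario bounds [6] need a number of samples linear in the number of decision variables. Our sampling argument combines the absorbing-state device of Agarwal, Kakade and Yang [1] with Wilks's order-statistic bound [16].

## 2 Preliminaries

An MDP has $S$ states, $A$ actions, an initial distribution $\boldsymbol p_0$ and a discount factor $\gamma\in[0,1)$. We call a pair $x=(s,a)$ a *row*. It has a transition vector $\boldsymbol p_x$ and a known reward vector $\boldsymbol r_x\in\mathbb R^S$, both indexed by the next state. Policies are stationary and may be randomized. The expected discounted return of $\pi$ in the model $P=(\boldsymbol p_x)_x$ is $\rho(\pi,P)$.

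**Posteriors.** A tilde marks a draw from the posterior. *Throughout, the rows $\tilde{\boldsymbol p}_x$ are independent.* Each row has a known set of possible successors and lives on the simplex over that set. A row with one successor is deterministic and is exempt from the conditions below. The other rows are *uncertain*.

An uncertain row is *$\nu$-regular* if its density is proportional to
$$e^{-V(\boldsymbol p)}\prod_j p_j^{\nu-1}$$
for a convex function $V$ with values in $(-\infty,\infty]$. Every Dirichlet law with all parameters at least $\nu$ is $\nu$-regular. A $\mathrm{Dir}(\nu,\dots,\nu)$ prior therefore gives a $\nu$-regular posterior for every data set, including an empty one.

**Percentile Criterion.** Let $\mathrm{VaR}_\delta[X]=\sup\{t:\Pr[X\ge t]\ge1-\delta\}$. The optimal percentile return is
$$\rho^\star=\sup_\pi\mathrm{VaR}_\delta[\rho(\pi,\tilde P)].$$

**VaR Operators.** The VaR evaluation and optimality operators [12] are monotone $\gamma$-contractions. At level $\alpha$, their fixed points satisfy
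$$v^\pi_\alpha(s)=\sum_a\pi(s,a)\,\mathrm{VaR}_\alpha\big[\tilde{\boldsymbol p}_{s,a}^\top(\boldsymbol r_{s,a}+\gamma\boldsymbol v^\pi_\alpha)\big],\qquad v_\alpha(s)=\max_a\mathrm{VaR}_\alpha\big[\tilde{\boldsymbol p}_{s,a}^\top(\boldsymbol r_{s,a}+\gamma\boldsymbol v_\alpha)\big].$$

The next example shows that independence and log-concavity do not justify taking $\alpha=\delta$.

**Example 2.1.** Let $p,p'$ be independent and uniform on $[0,1]$, and let $\gamma>0$. From the initial state 1, the process moves to state 2 with probability $p$ and otherwise terminates. The reward is $\mathbf 1\{\text{moves to }2\}-\frac14$. State 2 leads to two terminal states with probabilities $p'$ and $1-p'$, with reward $\frac{20}\gamma(\mathbf 1\{\text{first}\}-\frac14)$. Then $\boldsymbol v_{1/4}=\boldsymbol 0$. The return $p-\frac14+20p(p'-\frac14)$ is negative with probability $\frac14+\frac{\ln64-3}{80}>\frac14$.

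## 3 VaR Framework Without a Union Bound

We state the main result for an arbitrary collection of one-step lower bounds $Q(x)$, so that it also applies to other operators.

**Theorem 3.1 (Exact Confidence).** *There are numbers $\delta_0(\nu)\in(0,1/2)$ for $\nu>1$, and $\nu_0(\delta)\in(1,\infty)$ for $\delta\in(0,1/2)$, with the following property. Suppose that the rows are independent and that either*

*(a) all uncertain rows are $\nu$-regular for some $\nu>1$, and $0<\delta\le\delta_0(\nu)$; or*

*(b) $0<\delta<1/2$, and all uncertain rows are Dirichlet with all parameters at least $\nu_0(\delta)$.*

*Let $\pi$ be a policy, let $Q\in\mathbb R^{S\times A}$, and put $v(s)=\sum_a\pi(s,a)Q(s,a)$. If*
$$\Pr\big[\tilde{\boldsymbol p}_x^\top(\boldsymbol r_x+\gamma\boldsymbol v)<Q(x)\big]\le\delta\quad\text{for every row }x,\tag{1}$$
*then*
$$\Pr\big[\rho(\pi,\tilde P)<\boldsymbol p_0^\top\boldsymbol v\big]\le\delta .$$

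We call the posterior and $\delta$ *admissible* if the rows are independent and (a) or (b) holds. Case (a) covers small $\delta$ and can be met by the prior alone. Case (b) covers every confidence above one half, once each possible transition has a number of counts or pseudo-counts that depends only on $\delta$. The bound holds with equality when a single row carries all the uncertainty and (1) is tight there.

The proof starts from Cramer's rule. Up to a common positive factor, the occupancy of a row does not depend on that row and is affine in each of the others (Appendix A). In case (a), we divide the blame for a failure among the rows and bound each share after a projective change of coordinates (Appendix B). In case (b), the gain from averaging and all approximation errors are proportional to the same quantity, which vanishes when one row carries all the weight (Appendix C). This is why no additive error remains.

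**Theorem 3.2 (Necessity).** *Let the rows be independent and Dirichlet. Suppose that an uncertain row $(s,a)$ has parameter at most $1$ at a possible successor $s'\ne s$, and that $s'$ has an uncertain row. Then for every $\delta\in(0,1)$ there are rewards, a discount factor, an initial state and a policy $\pi$ greedy for $\boldsymbol v_\delta$ such that*
$$\Pr[\rho(\pi,\tilde P)<\boldsymbol p_0^\top\boldsymbol v_\delta]>\delta .$$

Thus $\nu>1$ cannot be weakened, however much data the other transitions have. Some restriction on $\delta$ is also needed for each fixed $\nu$. For $\delta$ near $1/2$, a skewed Beta row has a linear form whose mean is below its $\delta$-quantile. An average of many independent copies then fails with probability close to one.

### 3.1 Performance Guarantees

**Corollary 3.3 (Performance).** *Let the posterior and $\delta$ be admissible. For every policy $\pi$,*
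$$\Pr[\rho(\pi,\tilde P)<\boldsymbol p_0^\top\boldsymbol v^\pi_\delta]\le\delta,\qquad\Pr[\rho(\pi,\tilde P)>\boldsymbol p_0^\top\boldsymbol v^\pi_{1-\delta}]\le\delta .$$
*Moreover, with $\boldsymbol w_x=\boldsymbol r_x+\gamma\boldsymbol v_\delta$,*
$$0\le\rho^\star-\boldsymbol p_0^\top\boldsymbol v_\delta\le\frac1{1-\gamma}\max_x\Big(\mathrm{VaR}_{1-\delta}[\tilde{\boldsymbol p}_x^\top\boldsymbol w_x]-\mathrm{VaR}_\delta[\tilde{\boldsymbol p}_x^\top\boldsymbol w_x]\Big).$$

The last bound has the form of the performance bound in [12], with $S$ removed from the levels. For nearly Gaussian rows with $\delta=0.05$ and $S=10^6$, each backup subtracts about $1.64$ standard deviations instead of $5.33$.

### 3.2 Dynamic Programming with Posterior Samples

The algorithm of [12] draws $M$ independent models once and reuses them in every iteration. Let $\hat B_x(\boldsymbol w)$ be the $k$-th smallest of the $M$ sampled values of $\boldsymbol p_x^\top\boldsymbol w$. Value iteration converges to the solution of
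$$\hat v(s)=\max_a\hat B_{s,a}(\boldsymbol r_{s,a}+\gamma\hat{\boldsymbol v}).$$
Let $\hat\pi$ be a greedy policy. Both $\hat{\boldsymbol v}$ and $\hat\pi$ depend on the samples.

**Theorem 3.4 (Sample Complexity).** *Let the posterior and $\delta$ be admissible, and let $\zeta\in(0,1)$. With probability at least $1-SA\Pr[\mathrm{Bin}(M,\delta)<k]$ over the samples,*
$$\Pr_{\tilde P}\big[\rho(\hat\pi,\tilde P)\ge\boldsymbol p_0^\top\hat{\boldsymbol v}\big]\ge1-\delta.\tag{2}$$
*In particular, each of the following holds with probability at least $1-\zeta$.*

1. *If $k=1$ and $M\ge\delta^{-1}\ln(SA/\zeta)$, then (2) holds.*
2. *If $\varepsilon\in(0,1/2)$, $k=\lceil(1-\varepsilon)\delta M\rceil$ and $M\ge2\varepsilon^{-2}\delta^{-1}\ln(2SA/\zeta)$, then (2) holds and $\hat{\boldsymbol v}\ge\boldsymbol v_{(1-2\varepsilon)\delta}$.*

By comparison, it takes about $S/\delta$ samples to see even one below a quantile of level $\delta/S$. For $k=1$, the algorithm solves a robust MDP whose ambiguity sets are the sampled points. If a row has more than $M$ successors, the convex hull of its ambiguity set has posterior probability zero.

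## 4 Comparison with Other Backups and Ambiguity Sets

A *backup* is a family of monotone maps $B_x:\mathbb R^S\to\mathbb R$ with $B_x(\boldsymbol 0)=0$ and $B_x(\boldsymbol w+c\boldsymbol 1)=B_x(\boldsymbol w)+c$. It may depend on the posterior and on $\delta$, but not on the rewards, policy or initial distribution. Examples are the VaR, CVaR and entropic backups. Every SA-rectangular ambiguity set $\prod_x\mathcal P_x$, with each $\mathcal P_x$ a nonempty compact subset of the row's simplex, gives the backup $\min_{\boldsymbol p\in\mathcal P_x}\boldsymbol p^\top\boldsymbol w$.

Let $\boldsymbol v^\pi_B$ solve $v(s)=\sum_a\pi(s,a)B_{s,a}(\boldsymbol r_{s,a}+\gamma\boldsymbol v)$. Call $B$ *valid* if
$$\Pr[\rho(\pi,\tilde P)\ge\boldsymbol p_0^\top\boldsymbol v_B^\pi]\ge1-\delta$$
for all rewards, policies and initial distributions.

**Theorem 4.1 (Optimality).** *Let the posterior and $\delta$ be admissible, and fix $\gamma\in[0,1)$.*

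1. *A backup is valid if and only if $B_x(\boldsymbol w)\le\mathrm{VaR}_\delta[\tilde{\boldsymbol p}_x^\top\boldsymbol w]$ for all $x$ and $\boldsymbol w$.*
2. *Every valid backup satisfies $\boldsymbol v^\pi_B\le\boldsymbol v^\pi_\delta$ for all rewards and policies.*
3. *An SA-rectangular ambiguity set is valid if and only if each $\mathcal P_x$ meets every closed halfspace of posterior probability at least $\delta$.*

A valid ambiguity set therefore need not contain any posterior mass. The level-$\delta$ VaR backup certifies at least as much as every valid set, for all rewards at once.

## 5 Conclusion

For admissible posteriors and levels, the percentile guarantee of a dynamic program can be checked one row at a time with no loss of confidence, and the level-$\delta$ VaR backup is the best valid backup.

Three limitations remain. The rows must be independent. The optimality is among reward-independent backups, so we do not claim that the VaR policy attains $\rho^\star$. Finally, we prove that $\delta_0(\nu)$ and $\nu_0(\delta)$ exist but do not give numerical values, and our arguments are not tuned to give good ones.

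## Appendix A: Reduction of Theorem 3.1 to a Weighted Sum

We drop the tildes and regard affine functions on a simplex as linear forms. Put $\xi_x=\boldsymbol p_x^\top(\boldsymbol r_x+\gamma\boldsymbol v)-Q(x)$, and let $d(x)$ be the discounted occupancy of $x$ under $\pi$ and $P$. Telescoping gives
$$\rho(\pi,P)-\boldsymbol p_0^\top\boldsymbol v=\sum_xd(x)\xi_x .$$

Define $P^\pi(x,(s',a'))=p_x(s')\pi(s',a')$ and $\mu_0(s,a)=p_0(s)\pi(s,a)$. Then $d^\top(I-\gamma P^\pi)=\mu_0^\top$. The determinant of $I-\gamma P^\pi$ is positive, since it equals $1$ at $\gamma=0$ and does not vanish for $\gamma<1$. By Cramer's rule,
$$d(x)=W_x/\det(I-\gamma P^\pi),$$
where $W_x$ is the determinant with row $x$ replaced by $\mu_0^\top$. Hence:

> $W_x$ is nonnegative, does not depend on $\boldsymbol p_x$, and is affine in each other row.

We must prove
$$\Pr\Big[\sum_xW_x\xi_x<0\Big]\le\delta.\tag{3}$$

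A nonnegative multi-affine function on a product of simplices is either identically zero or positive on the relative interior. Delete the terms with $W_x\equiv0$. Also delete those with constant $\xi_x$, which are nonnegative by (1). Condition on the rows of the deleted terms.

From each remaining $\xi_x$, subtract $\mathrm{VaR}_\delta[\xi_x]\ge0$. This can only increase the probability in (3). We may thus assume that $W_x>0$ and $\xi_x\ne0$ almost surely, and that $\Pr[\xi_x<0]=\delta$. With at most one term, (3) is immediate, so assume there are at least two.

## Appendix B: Proof of Theorem 3.1(a)

Here $c$ and $C$ denote positive constants depending only on $\nu$, and $y^-=\max\{-y,0\}$.

### B.1 Projective Coordinates

A probability measure $\mu$ is *$(-1/\nu)$-concave* if
$$\mu((1-t)E+tF)^{-1/\nu}\le(1-t)\mu(E)^{-1/\nu}+t\mu(F)^{-1/\nu}$$
for all Borel sets $E,F$ and $t\in(0,1)$. Affine images inherit this property. Borell [5] proved that a measure with a density on $\mathbb R^d$ has it if and only if a version $f$ of the density makes $f^{-1/(\nu+d)}$ convex, with the value $+\infty$ allowed.

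**Lemma B.1.** *If $\boldsymbol p$ is $\nu$-regular with $\nu>1$, and $D$ is a nonzero linear form with nonnegative coefficients, then the law of $\boldsymbol u=\boldsymbol p/D(\boldsymbol p)$ is $(-1/\nu)$-concave.*

*Proof.* Let $m\ge2$ be the number of successors, and write $|\boldsymbol u|=\sum_ju_j$. The map $\boldsymbol u\mapsto\boldsymbol u/|\boldsymbol u|$ has Jacobian proportional to $|\boldsymbol u|^{-m}$. So on the $(m-1)$-dimensional convex set $\{\boldsymbol u>0:D(\boldsymbol u)=1\}$, the density of $\boldsymbol u$ is proportional to
$$|\boldsymbol u|^{-m\nu}\,e^{-V(\boldsymbol u/|\boldsymbol u|)}\prod_ju_j^{\nu-1}.$$

The function $G=(\prod_ju_j)^{1/(m-1)}$ is concave on this set. Indeed, if $D(\boldsymbol e)=0$, the numbers $t_j=e_j/u_j$ are neither all positive nor all negative. Cauchy–Schwarz, applied to those with the sign of the sum, gives $(\sum t_j)^2\le(m-1)\sum t_j^2$. This says that $\partial_{\boldsymbol e}^2G\le0$.

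Replace $e^{-V}$ by $(1-V/K)_+^K$. The perspective $\Psi=|\boldsymbol u|\,(1-V(\boldsymbol u/|\boldsymbol u|)/K)$ is concave. On the convex set $\{\Psi>0\}$, the density becomes $\Lambda^{E}|\boldsymbol u|^{-E-(\nu+m-1)}$. Here $E=(m-1)(\nu-1)+K$, and $\Lambda$ is a weighted geometric mean of $G$ and $\Psi$, hence concave.

Raising this to the power $-1/(\nu+m-1)$ gives $|\boldsymbol u|^{1+t}\Lambda^{-t}$ for some $t>0$. This is convex, because $(y,y')\mapsto y^{1+t}y'^{-t}$ is convex and decreasing in $y'$. Let $K\to\infty$ and apply Borell's theorem. ∎

### B.2 An Inequality for One Row

Fix $\beta\in(0,1)$ with $b:=1+\beta<\nu$. Fix $q'\in(b/\beta,\nu/\beta)$ and let $q$ be its Hölder conjugate, so that $1<q<b$.

We have $(1+t)^\nu-1>\max\{t,t^\nu\}\ge t^b$ for $t>0$, and the ratio of the outer terms diverges at $0$ and $\infty$. Hence there is $\lambda_0>1$ with $(1+t)^\nu\ge1+\lambda_0t^b$ for all $t>0$. Choose $\lambda>1$ and $\tau\in(0,1)$ with $\lambda\tau^{-b}<\lambda_0\tau^b$, and set
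$$h(y)=\frac{|y|^b}{|y|^b+\lambda},\qquad C_0=1+\frac4{1-\tau}.$$

**Lemma B.2.** *There are $\kappa\in(0,1]$, $L\ge1$ and $\delta_1\in(0,1/2)$, depending only on $\nu$, such that the following holds for $0<\delta\le\delta_1$. Consider a $(-1/\nu)$-concave law with a density on a convex set. On that set, let $Y$ be affine with $\Pr[Y<0]=\delta$, and let $\chi$ be concave with values in $[0,1]$. Suppose that $\Gamma\ge0$ vanishes on $\{Y\ge0\}$, and that on $\{Y<0\}$ it satisfies*
$$\Gamma\le\min\Big\{1,\frac{2|Y|}{1+|Y|}\Big\}+\kappa(1+|Y|)^{-b},\tag{4}$$
$$\Gamma\le\mathbf 1\{Y<-\tau\}+\kappa|Y|^b+C_0|Y|\chi^\beta.\tag{5}$$
*Then*
$$\mathbb E\Gamma\le\delta\,\mathbb Eh(Y)+C\delta^{1/q}\,\mathbb E[Y\chi^\beta;\,0<Y\le L].$$

*Proof.* Let $H$ and $f$ be the distribution function and density of $Y$. By Borell's theorem, $f$ is positive and continuous inside its support, and in particular at $0$. Put $\ell=\nu\delta/f(0)$. Both $H^{-1/\nu}$ and $(1-H)^{-1/\nu}$ are convex. The tangent to the first at $0$ gives
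$$H(t)\le\delta(1-t/\ell)^{-\nu}\qquad(t<\ell).\tag{6}$$
Convexity also shows that $f/H^{1+1/\nu}$ is nonincreasing and that $f/(1-H)^{1+1/\nu}$ is nondecreasing. Thus $f\le2^{\nu+1}f(0)$ on $[0,\ell/2]$ and $f\le4f(0)$ on $(-\infty,0]$. Therefore
$$f\le C\delta/\ell\quad\text{on }(-\infty,\ell/2].\tag{7}$$
Let $J=\mathbb E[1-h(Y);Y>0]$, and note that $1-h(y)\le C(1+|y|)^{-b}$.

*Case 1: $J\le1/(6(1+2\ell))$.* The minimum in (4) is at most $2/3$ on $\{-1/2\le Y<0\}$. By (6), this event has probability at least $\delta/(1+2\ell)$. By (7),
$$\mathbb E[(1+|Y|)^{-b};Y<0]\le\min\{\delta,C\delta/\ell\}\le C\delta/(1+2\ell).$$
Consequently
$$\mathbb E\Gamma-\delta\,\mathbb Eh(Y)=(\mathbb E\Gamma-\delta)+\delta\,\mathbb E[1-h(Y)]\le\frac\delta{1+2\ell}\Big(-\frac13+C\kappa+C\delta+\frac16\Big).$$
This is nonpositive when $\kappa$ and $\delta_1$ are small.

*When Case 1 applies.* Splitting at $\ell/2$ and using (7) gives $J\le C\delta/\ell+C\ell^{-b}$. So, for small $\delta_1$, there is $\ell_1\ge1$ depending only on $\nu$ such that Case 1 applies whenever $\ell\ge\ell_1$. Put $\epsilon=1/(12(1+2\ell_1))$, and choose $L$ with $\lambda L^{-b}\le\epsilon$. If $\ell\le\ell_1$ and $H(L)\le\epsilon$, then $J\le2\epsilon$, and Case 1 applies again.

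*Case 2: $\ell\le\ell_1$ and $H(L)>\epsilon$.* By (6),
$$H(-\tau)\le\frac\delta{1+\lambda_0\tau^b\ell^{-b}},\qquad\mathbb Eh(Y)\ge(1-H(\tau\ell))\,h(\tau\ell)\ge\frac{1-\delta(1-\tau)^{-\nu}}{1+\lambda\tau^{-b}\ell^{-b}}.$$
Since $\lambda\tau^{-b}<\lambda_0\tau^b$ and $\ell\le\ell_1$, we get $\delta\,\mathbb Eh(Y)-H(-\tau)\ge c\delta\ell^b$ for small $\delta_1$. Integrating (6) gives $\mathbb E(Y^-)^t\le C\delta\ell^t$ for $t\in\{q,b\}$. So, for small $\kappa$, the first two terms of (5) contribute at most $\delta\,\mathbb Eh(Y)$.

For the third term, let $\chi_*=\inf\{t:\Pr[\chi\le t]\ge\epsilon/4\}$. Since $\chi$ is concave, $t\mapsto\Pr[\chi\ge t]^{-1/\nu}$ is convex. It equals $1$ at $0$ and is at least $(1-\epsilon/4)^{-1/\nu}$ for $t>\chi_*$. Hence $\Pr[\chi\ge t]\le C(\chi_*/t)^\nu$ for $t>\chi_*$. As $\beta q'<\nu$, Hölder's inequality yields
$$\mathbb E[Y^-\chi^\beta]\le\|Y^-\|_q\,\|\chi^\beta\|_{q'}\le C\delta^{1/q}\ell\chi_*^\beta .$$
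The event $\{\ell/2<Y\le L,\ \chi\ge\chi_*\}$ has probability at least $\epsilon-2^\nu\delta-\epsilon/4$, which is at least $\epsilon/2$ for small $\delta_1$. Therefore $\ell\chi_*^\beta\le C\,\mathbb E[Y\chi^\beta;0<Y\le L]$. ∎

### B.3 Summing over Rows

Let $z_x=W_x\xi_x$, and define
$$\theta_x=\frac{|z_x|}{\sum_y|z_y|},\qquad\varphi=\sum_{x:z_x<0}\theta_x,\qquad\eta=1-\max_x\theta_x,\qquad\chi=\min\{\varphi,\eta\}.$$
The failure event in (3) is $\{\varphi>1/2\}$. For each row, set
$$D_x=\sum_{y\ne x}|z_y|,\qquad Y_x=\frac{z_x}{D_x},\qquad\chi_x=\frac1{D_x}\min\Big\{\sum_{y\ne x}z_y^-,\ D_x-\max_{y\ne x}|z_y|\Big\}.$$
These definitions give
$$|Y_x|=\frac{\theta_x}{1-\theta_x},\qquad(1-\theta_x)\chi_x\le\chi\le\theta_x+\chi_x.\tag{8}$$

Fix all rows except $x$. Then $z_x$ is linear in $\boldsymbol p_x$, because $W_x$ is fixed. For $y\ne x$, the term $z_y$ is linear in $\boldsymbol p_x$ and has a fixed sign. So $D_x$ is a nonzero linear form with nonnegative coefficients. In the coordinates $\boldsymbol p_x/D_x$ of Lemma B.1, $Y_x$ is affine and $\chi_x\in[0,1]$ is a minimum of affine functions. The conditional probability of $Y_x<0$ is $\delta$.

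*Assigning blame.* Define $R_x\ge0$ as follows.

- If there is no failure, all $R_x$ are zero.
- If there is a failure and some $\theta_x>1/2$, that row has $z_x<0$. It gets $R_x=1$, and the others get zero.
- In any other failure, $R_x=\mathbf 1\{z_x<0\}\theta_x/\varphi$.

Then $\sum_xR_x=\mathbf 1\{\varphi>1/2\}$ and $R_x\le\min\{1,2\theta_x\}$.

If $R_x>0$ and $Y_x\ge-\tau$, then $\theta_x<1/2$, so the third rule applies. In that case
$$\chi_x\ge\frac{1/2-\theta_x}{1-\theta_x}=\frac{1-|Y_x|}2\ge\frac{1-\tau}2 .$$
Hence, in all cases, $R_x\le\mathbf 1\{Y_x<-\tau\}+\frac4{1-\tau}|Y_x|\chi_x^\beta$.

Now put
$$\Gamma_x=R_x+\kappa\,\mathbf 1\{z_x<0\}\min\{\theta_x,\eta\}\,\chi^\beta .$$
We have $\min\{\theta_x,\eta\}\chi^\beta\le\eta^b\le(1+|Y_x|)^{-b}$. By (8), the same quantity is at most $|Y_x|^b+|Y_x|\chi_x^\beta$. Thus $\Gamma_x$ satisfies (4) and (5) with $Y_x$ and $\chi_x$.

*Three pointwise bounds.* First, $\sum_{z_x<0}\min\{\theta_x,\eta\}\ge\chi$, so
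$$\sum_x\Gamma_x\ge\mathbf 1\{\varphi>1/2\}+\kappa\chi^b .$$

Second, $(1-\theta_x)^b\ge\sum_{y\ne x}\theta_y^b$ and $1-\theta_x\ge\eta$, so
$$\sum_xh(Y_x)=\sum_x\frac{\theta_x^b}{\theta_x^b+\lambda(1-\theta_x)^b}\le\frac{\sum_y\theta_y^b}{\sum_y\theta_y^b+(\lambda-1)\eta^b}\le1-\frac{\lambda-1}\lambda\eta^b .$$

Third, consider the rows with $0<Y_x\le L$. By (8), they satisfy $Y_x\le(1+L)\theta_x$ and $\chi_x\le(1+L)\chi$. Their shares $\theta_x$ sum to at most $(1+L)\eta$: the largest share is at most $L\eta$ if it is among them, and all other shares sum to $\eta$. Hence
$$\sum_xY_x\chi_x^\beta\,\mathbf 1\{0<Y_x\le L\}\le C\eta\chi^\beta .$$

*Conclusion.* Apply Lemma B.2 conditionally to each row, take expectations, and sum. The three bounds give
$$\Pr[\varphi>1/2]+\kappa\,\mathbb E\chi^b\le\delta-c\delta\,\mathbb E\eta^b+C\delta^{1/q}\,\mathbb E[\eta\chi^\beta].$$
Young's inequality, with exponents $b$ and $b/\beta$, bounds the last term by $\kappa\,\mathbb E\chi^b+C\delta^{b/q}\,\mathbb E\eta^b$. Therefore
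$$\Pr[\varphi>1/2]\le\delta-(c\delta-C\delta^{b/q})\,\mathbb E\eta^b .$$
Since $b/q>1$, this proves (3) for all $\delta$ below a threshold depending only on $\nu$. ∎

## Appendix C: Proof of Theorem 3.1(b)

Fix $\delta<1/2$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\delta)>0$. Suppose that all Dirichlet parameters are at least $\nu$. Constants now depend only on $\delta$. The symbol $o(1)$ denotes a quantity that tends to zero as $\nu\to\infty$, uniformly over instances and conditioning values.

### C.1 Three Facts About One Row

**(F1)** *If $U$ is a nonzero nonnegative linear form with mean $\bar U$, then $\|U/\bar U-1\|_k=o(1)$ and $\|\bar U/U\|_k=O(1)$ for each fixed $k$.*

The Beta moment formula gives $\mathbb E(p_j/\bar p_j)^k=1+o(1)$ for each fixed integer $k$, positive or negative. Since $U/\bar U$ is a convex combination of the ratios $p_j/\bar p_j$, both claims follow by convexity.

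**(F2)** *A linear form $g$ with mean $0$ and variance $1$ has density uniformly within $o(1)$ of $\phi$. It can be coupled with a standard normal to within $o(1)$ in $L^2$, and each of its moments is $O(1)$.*

Write $p_j=G_j/\sum_iG_i$ with independent gamma variables. Then $g$ is a standardized linear combination of the $G_j$, multiplied by a factor that tends to $1$ in probability. The $k$-th cumulant of this combination is at most $(k-1)!\,\nu^{1-k/2}$ in absolute value. So $g$ converges weakly to a standard normal along every sequence with $\nu\to\infty$. The second moments agree, which gives the coupling.

The law of $g$ is log-concave. Weak convergence of log-concave laws to a law with a continuous density implies uniform convergence of the densities [8, Proposition 2]. Moreover, in each fixed dimension, all isotropic log-concave densities are bounded by one function $Ce^{-c|\boldsymbol u|}$ [11, Theorem 2]. This bounds the moments.

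**(F3)** *If $U$ is a centered linear form, then $\Pr[|g-t|\le|U|]\le C\|U\|_2$ for every $t$.*

Complete $g$ to an isotropic log-concave pair $\boldsymbol u=(g,g')$ whose span contains $U$. If $U$ is a multiple of $g$, take $g'$ to be an independent normal. Then $|U|\le\|U\|_2|\boldsymbol u|$, where $|\cdot|$ is the Euclidean norm. Within the annulus $j-1\le|\boldsymbol u|<j$, the event has area at most $4j^2\|U\|_2$. Summing against the bound $Ce^{-c|\boldsymbol u|}$ proves the claim.

### C.2 Freezing the Weights

Absorb the standard deviation of $\xi_x$ into $W_x$. Then $\xi_x=g_x+m_x$, where $g_x$ is standardized and $m_x=z+o(1)$ by (F2). Define
$$W=\sum_yW_y,\qquad\omega_x=\frac{W_x}W,\qquad T=\sum_x\omega_x\xi_x,\qquad\Delta=\sum_{x\ne y}\omega_x\omega_y=1-\sum_x\omega_x^2 .$$
We call an error *negligible* if it is $o(1)\,\mathbb E\Delta$.

To *freeze at $x$* means to replace $\boldsymbol p_x$ by its mean inside the weights. We mark frozen quantities with a bar. Condition on the other rows. Since $W_x$ is fixed,
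$$W/\bar W-1=(1-\bar\omega_x)(U/\bar U-1),\qquad U=W-W_x .$$
By (F1) and Hölder's inequality, the conditional norms satisfy
$$\Big\|\frac{\omega_x}{\bar\omega_x}-1\Big\|_k=o(1)(1-\bar\omega_x),\qquad\Big\|\frac{\omega_y}{\bar\omega_y}-1\Big\|_k=o(1),\qquad\Big\|\sum_y|\omega_y-\bar\omega_y|\Big\|_k=o(1)(1-\bar\omega_x).\tag{9}$$

Let $x\ne y$. Let $\Lambda(\omega)$ have supremum norm and $\ell_1$-Lipschitz constant $O(1)$, and let $F$ be a function of $\boldsymbol p_y$ with $\|F\|_2=O(1)$. Freeze at $y$ and apply (9), once with $F$ and once with the constant $1$. This gives
$$\mathbb E[\omega_x\omega_y\Lambda(\omega)F]=\mathbb E[\omega_x\omega_y\Lambda(\omega)]\,\mathbb EF+o(1)\,\mathbb E[\omega_x\omega_y].\tag{10}$$
Equation (10) remains true if the weights on its left side are frozen at $x$. Indeed, by (9), this changes the left side by $o(1)\,\mathbb E[\omega_x\omega_y|F|]$, which is $o(1)\,\mathbb E[\omega_x\omega_y]$ by (10). In particular, with the $x$-th term frozen at $x$,
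$$\sum_x\mathbb E\Big[\bar\omega_x\sum_{y\ne x}\bar\omega_y(1+|g_y|)\Big]=O(\mathbb E\Delta).\tag{11}$$

Fix a small $\epsilon\in(0,1/4)$, to be chosen from $\delta$ alone. Let $\Theta$ equal $0$ on $[0,1-2\epsilon]$ and $1$ on $[1-\epsilon,1]$, and be linear in between. At most one $\Theta(\omega_x)$ is nonzero, so $J=1-\sum_x\Theta(\omega_x)$ lies in $[0,1]$. We bound the two parts of
$$\Pr[T<0]-\delta=\sum_x\mathbb E\big[\Theta(\omega_x)(\mathbf 1\{T<0\}-\delta)\big]+\mathbb E\big[J(\mathbf 1\{T<0\}-\delta)\big].\tag{12}$$

### C.3 One Row Dominates

By (9) and (11), replacing $\Theta(\omega_x)$ by $\Theta(\bar\omega_x)$ in each term causes a negligible total error.

Condition on the rows other than $x$, and write $\Pr_x$ for the conditional probability. Suppose that $\Theta(\bar\omega_x)>0$. The numbers $t_y=\bar\omega_y/\bar\omega_x$, $y\ne x$, then sum to at most $4\epsilon$.

We have $T<0$ if and only if $\xi_x+R<0$, where $R=\sum_{y\ne x}W_y\xi_y/W_x$. The form $R$ is linear in $\boldsymbol p_x$, with mean $\bar R=\sum_yt_y\xi_y$. By (F1), $\|R-\bar R\|_2=o(1)\sum_yt_y|\xi_y|$. Apply (F3) to replace $R$ by $\bar R$. Then use (F2) and the exact equality $\Pr[\xi_x<0]=\delta$ to obtain
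$$\Pr\nolimits_x[T<0]-\delta\le-\phi(z)\bar R+\bar R^2+o(1)\sum_yt_y|\xi_y|.$$
Cauchy–Schwarz gives $\bar R^2\le4\epsilon\sum_yt_y\xi_y^2$. For large $\nu$, the right side is therefore at most $\sum_yt_yF_y$, where
$$F_y=-\phi(z)\xi_y+\epsilon|\xi_y|+4\epsilon\xi_y^2 .$$
Since $\mathbb E\xi_y=z+o(1)$ and $z>0$, we can choose $\epsilon$ so that $\mathbb EF_y\le-c<0$ for large $\nu$.

Apply the frozen form of (10) with $\Lambda=\Theta(\omega_x)/\omega_x^2$, and sum over $x\ne y$. Up to a negligible error, the first part of (12) is at most
$$-c\sum_x\mathbb E[\Theta(\omega_x)(1-\omega_x)]\le-\frac c2\,\mathbb E[(1-J)\Delta],\tag{13}$$
because $\Delta\le2(1-\omega_x)$.

### C.4 No Row Dominates

Put $u=\sum_x\omega_x^2$ and $G=\sum_x\omega_xg_x$. On $\{J>0\}$, all weights are below $1-\epsilon$, so $u\le1-\epsilon$.

Choose $\epsilon'>0$ with $(z-2\epsilon')/\sqrt{1-\epsilon}>z$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $-z+\epsilon'$, and equal to $0$ above $-z+2\epsilon'$. For large $\nu$ we have $\mathbf 1\{T<0\}\le\psi(G)$. With $N$ standard normal, the function $\psi_0(u)=\mathbb E\psi(\sqrt uN)$ is at most $\delta-c$ for $u\le1-\epsilon$.

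Define
$$K(t,u)=-\int_0^1\mathbb E\,\psi'\big(\lambda t+\sqrt{u(1-\lambda^2)}\,N\big)\,d\lambda .$$
Differentiating $\mathbb E\psi(\lambda t+\sqrt{u(1-\lambda^2)}N)$ in $\lambda$ and integrating by parts gives the Stein equation
$$u\,\partial_tK-tK=\psi(t)-\psi_0(u).$$
Gaussian integration by parts also shows that $K$ and $\partial_tK$ are bounded and Lipschitz on $\mathbb R\times[0,1]$. Hence
$$\mathbb E\big[J(\psi(G)-\psi_0(u))\big]=\sum_x\mathbb E\Big[J\omega_x\big(\omega_x\partial_tK(G,u)-g_xK(G,u)\big)\Big].$$

In the $x$-th term, freeze all the weights at $x$, including those inside $J$, $G$ and $u$, and leave $g_x$ random. By (9), the conditional error is $o(1)\,\bar\omega_x\sum_{y\ne x}\bar\omega_y(1+|g_y|)$. By (11), the total error is negligible.

After freezing, $G$ equals $\bar\omega_xg_x$ plus a quantity independent of $\boldsymbol p_x$. If $g_x$ were normal, the conditional expectation would vanish by integration by parts. By the coupling in (F2), it is $o(1)\bar J\bar\omega_x$. Since $\bar J\le(1-\bar\omega_x)/\epsilon$, these terms also have a negligible sum.

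The second part of (12) is thus at most $-c\,\mathbb EJ\le-c\,\mathbb E[J\Delta]$, up to a negligible error. Adding (13) gives
$$\Pr[T<0]\le\delta-(c'-o(1))\,\mathbb E\Delta$$
for some $c'>0$ depending only on $\delta$. This proves (3) for $\nu\ge\nu_0(\delta)$. ∎

## Appendix D: Remaining Proofs

### D.1 Proof of Theorem 3.2

Let $x=(s,a)$, and let $y$ be an uncertain row at $s'$. Put $p=\tilde p_x(s')$ and $t=\mathrm{VaR}_\delta[p]>0$. Let $\xi$ be one coordinate of $\tilde{\boldsymbol p}_y$ minus its $\delta$-quantile.

Choose rewards with $\tilde{\boldsymbol p}_x^\top\boldsymbol r_x=p-t$ and $\tilde{\boldsymbol p}_y^\top\boldsymbol r_y=K\xi/\gamma$, where $K>0$. Give reward $-1$ to the other actions at $s$ and $s'$, and reward $0$ elsewhere. Then $\boldsymbol v_\delta=\boldsymbol 0$, and a greedy policy uses $x$ and $y$. Start at $s$. As $\gamma\to0$, we have $d(x)\to1$ and $d(y)/\gamma\to p$, so the return tends to $p-t+Kp\xi$.

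The distribution function $H$ of $\xi$ satisfies $H(0)=\delta$ and has a positive continuous derivative near $0$. By independence,
$$K\big(\Pr[p-t+Kp\xi<0]-\delta\big)=\mathbb E\Big[K\Big(H\Big(\frac{t/p-1}K\Big)-H(0)\Big)\Big].$$
For large $K$, the integrand is uniformly bounded below, and it tends to $H'(0)(t/p-1)$. The first parameter of the Beta variable $p$ is at most $1$, so $\mathbb E[1/p]=\infty$. By Fatou's lemma, the expectation tends to $+\infty$. Fix $K$ for which it is positive. A second use of Fatou's lemma shows that the return is negative with probability above $\delta$ for small $\gamma>0$. ∎

### D.2 Proof of Corollary 3.3

For the first inequality, apply Theorem 3.1 with $Q(x)=\mathrm{VaR}_\delta[\tilde{\boldsymbol p}_x^\top(\boldsymbol r_x+\gamma\boldsymbol v^\pi_\delta)]$. Every linear form $X$ of a row is constant or has a positive density inside an interval that supports it. Thus $\mathrm{VaR}_\delta[-X]=-\mathrm{VaR}_{1-\delta}[X]$, and negating the rewards gives the second inequality.

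Since $\delta<1/2$, these imply $\boldsymbol p_0^\top\boldsymbol v_\delta\le\rho^\star\le\boldsymbol p_0^\top\boldsymbol v_{1-\delta}$. Let $\mathcal T$ be the optimality operator at level $1-\delta$. By contraction,
$$\|\boldsymbol v_{1-\delta}-\boldsymbol v_\delta\|_\infty\le\frac{\|\mathcal T\boldsymbol v_\delta-\boldsymbol v_\delta\|_\infty}{1-\gamma},$$
and the numerator is at most the stated maximum. ∎

### D.3 Proof of Theorem 3.4

Put $\hat Q(x)=\hat B_x(\boldsymbol r_x+\gamma\hat{\boldsymbol v})$. Fix $x$ and condition on the samples of all other rows.

For $t\in\mathbb R$, let $\boldsymbol v^t$ be the fixed point of the empirical optimality operator with the backup at $x$ replaced by the constant $t$. Then
$$\|\boldsymbol v^t-\boldsymbol v^{t'}\|_\infty\le\max\{|t-t'|,\ \gamma\|\boldsymbol v^t-\boldsymbol v^{t'}\|_\infty\},$$
so $t\mapsto\boldsymbol v^t$ is $1$-Lipschitz. For each $\boldsymbol p$, the function $t\mapsto\boldsymbol p^\top(\boldsymbol r_x+\gamma\boldsymbol v^t)-t$ is therefore continuous and decreases at rate at least $1-\gamma$. Let $I(\boldsymbol p)$ be its unique zero. The function $I$ does not depend on the samples of row $x$.

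Uniqueness of fixed points gives $\hat{\boldsymbol v}=\boldsymbol v^{\hat Q(x)}$. Hence $\boldsymbol p^\top(\boldsymbol r_x+\gamma\hat{\boldsymbol v})-\hat Q(x)$ has the same sign as $I(\boldsymbol p)-\hat Q(x)$, for every $\boldsymbol p$. It follows that $\hat Q(x)$ is the $k$-th smallest of $M$ independent copies of $I(\tilde{\boldsymbol p}_x)$. It also follows that the probability in (1) equals $\Pr_{\tilde P}[I(\tilde{\boldsymbol p}_x)<\hat Q(x)]$.

Let $t_\delta=\inf\{t:\Pr[I(\tilde{\boldsymbol p}_x)\le t]\ge\delta\}$. If (1) fails at $x$, then $\hat Q(x)>t_\delta$, so fewer than $k$ samples have $I\le t_\delta$. This has probability at most $\Pr[\mathrm{Bin}(M,\delta)<k]$. Summing over rows and applying Theorem 3.1 proves (2).

Part 1 follows from $(1-\delta)^M\le e^{-\delta M}$.

For part 2, Chernoff's bound gives $\Pr[\mathrm{Bin}(M,\delta)<k]\le e^{-\varepsilon^2\delta M/2}$. Next put $\alpha=(1-2\varepsilon)\delta$, and consider the fixed vector $\boldsymbol r_x+\gamma\boldsymbol v_\alpha$. Its empirical backup is below its level-$\alpha$ VaR backup with probability at most
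$$\Pr[\mathrm{Bin}(M,\alpha)\ge k]\le e^{-\varepsilon^2\delta M/2},$$
by Bernstein's inequality. If this happens at no row, monotonicity and contraction give $\hat{\boldsymbol v}\ge\boldsymbol v_\alpha$. The $2SA$ exceptional events have total probability at most $\zeta$. ∎

### D.4 Proof of Theorem 4.1

Suppose that $B$ never exceeds the VaR backup. Then $Q(x)=B_x(\boldsymbol r_x+\gamma\boldsymbol v_B^\pi)$ satisfies (1), and $B$ is valid by Theorem 3.1.

Conversely, let $B$ be valid, and fix $x=(s,a)$ and $\boldsymbol w$. Set $\boldsymbol r_x=\boldsymbol w-B_x(\boldsymbol w)\boldsymbol 1$, and set all other rewards to zero. Start at $s$ with a policy that plays $a$ there. Then $\boldsymbol v_B^\pi=\boldsymbol 0$ and
$$\rho(\pi,\tilde P)=d(x)\big(\tilde{\boldsymbol p}_x^\top\boldsymbol w-B_x(\boldsymbol w)\big),\qquad d(x)\ge1 .$$
Validity gives $\Pr[\tilde{\boldsymbol p}_x^\top\boldsymbol w\ge B_x(\boldsymbol w)]\ge1-\delta$, which proves part 1.

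Part 2 follows from part 1 by monotonicity and contraction.

For part 3, the halfspace $\{\boldsymbol p:\boldsymbol p^\top\boldsymbol w\le t\}$ has posterior probability at least $\delta$ exactly when $t\ge\mathrm{VaR}_\delta[\tilde{\boldsymbol p}_x^\top\boldsymbol w]$. The set $\mathcal P_x$ meets all these halfspaces exactly when $\min_{\boldsymbol p\in\mathcal P_x}\boldsymbol p^\top\boldsymbol w\le\mathrm{VaR}_\delta[\tilde{\boldsymbol p}_x^\top\boldsymbol w]$ for every $\boldsymbol w$. This is the condition in part 1. ∎
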